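# Efficient Adaptive Experimental Design for Every Decision Problem: The Limit Experiment with Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive experiment uses covariates and past outcomes to decide how to assign treatments, when to stop, and what to recommend. We determine the best local asymptotic performance of such experiments in any bounded decision problem about finitely many treatment effects. The model is nonparametric, and the assignment probabilities need not converge or satisfy overlap. We show that the problem is equivalent to a Gaussian control problem whose parameter has the same dimension as the target. Its information is the inverse of the semiparametric efficiency bound at the *cumulative* allocation, and it is not additive over time. A procedure based on a pooled estimator attains the resulting minimax risk without any smoothness assumption. For a single effect, the adaptive augmented inverse probability weighting (A2IPW) estimator with Neyman allocation is optimal for every decision problem whose cost is the sample size. For several effects and $K$ treatments, methods based on A2IPW averages can need of order $K/\log^3K$ times as many subjects as the optimal experiment. They never need more than $K$ times as many.

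## 1 Introduction

Kato et al. (2020) studied experiments that update a covariate-dependent assignment probability as subjects arrive. They combined the Neyman allocation with a martingale estimator of the average treatment effect (ATE), called A2IPW, and used it for both estimation and sequential testing. They also proposed to view the setting as a semiparametric form of best arm identification.

Their optimality result concerns a variance. However, the purpose of an experiment is usually a decision, such as selecting a treatment or stopping a trial. With several treatments, a good experiment drops some of them and concentrates on others, so its allocation remains random even in large samples. A variance bound does not say how well such an experiment can perform. It also does not say whether the martingale construction loses anything.

The classical way to answer such questions is to pass to a least favorable parametric submodel (Stein, 1956). This works for a single ATE (Armstrong, 2022) and for bandits without covariates (Adusumilli, 2025). With covariates and several effects, the least favorable submodel depends on the allocation, and the allocation depends on the data. Estimation has a related difficulty. The efficient estimator weights early subjects by assignment probabilities chosen later, so it is not a martingale.

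This paper resolves both difficulties. The main contributions are as follows.

(i) We identify a Gaussian control problem that can reproduce every adaptive experiment once the nuisance parameter is averaged out (Theorem 1).

(ii) We show that every policy for this problem can be implemented, whatever the nuisance parameter (Theorem 2). Together, these results give the exact local asymptotic minimax risk of every bounded decision problem and a procedure that attains it (Theorem 3).

(iii) We show that A2IPW loses nothing for a single effect, and we determine its worst-case loss for several effects up to logarithmic factors (Theorems 4 and 5).

**Organization of this Paper:** Section 2 gives the setting and related work. Section 3 introduces the limit experiment, and Section 4 presents the algorithm that attains it. Section 5 studies the efficiency of A2IPW. All proofs are in the appendices.

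## 2 Problem Setting

### 2.1 Data Generating Process

There are $K\ge2$ treatments. A *population* $Q$ consists of a law $Q_X$ of the covariate and conditional laws $Q_a(\cdot\mid x)$ of the potential outcomes $Y(a)$. Covariates and outcomes take values in standard Borel spaces.

An *experiment* with horizon $T$ proceeds as follows. In period $t$, it observes $X_t\sim Q_X$. It chooses $A_t$ as a measurable function of $X_t$, the history, and an independent random seed, and then observes $Y_t\sim Q_{A_t}(\cdot\mid X_t)$. At a stopping time $\tau\in\{1,\dots,T\}$, it reports a decision $D$ in an arbitrary measurable space. Its cost vector is
$$C=\frac1T\sum_{t\le\tau}c_{A_t}(X_t)$$
for known vector-valued functions $c_a$. The coordinates of $C$ can record the sample size, the use of each treatment, or the exposure of a subgroup.

### 2.2 Treatment Effects and Local Alternatives

For known functions $\varphi_a$ with values in $\mathbb R^q$, the target is
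$$\psi(Q)=\sum_{a=1}^K\mathbb E_Q[\varphi_a(X,Y(a))].$$
The ATE corresponds to $K=2$, $\varphi_1=y$, and $\varphi_2=-y$. Other examples are the vector of all $K$ mean outcomes, subgroup effects, and the values of finitely many treatment rules.

Fix a reference population $P$, and put $\psi_0=\psi(P)$. Under $P$, define
$$f_a(x)=\mathbb E[\varphi_a\mid X=x],\quad v_a(x)=\mathrm{Cov}(\varphi_a\mid X=x),\quad f=\sum_af_a,\quad v_0=\mathrm{Cov}(f(X)).$$

**Assumption 1 (Boundedness and Nondegeneracy).** The functions $\varphi_a$ and $c_a$ are bounded, and $V_{\min}=v_0+\sum_a\mathbb E[v_a(X)]$ is positive definite.

A *direction* $g=(g_0,g_1,\dots,g_K)$ consists of bounded functions with $\mathbb E[g_0(X)]=0$ and $\mathbb E[g_a(X,Y(a))\mid X]=0$. The population $P_{T,g}$ multiplies $P_X$ by $1+g_0/\sqrt T$ and each $P_a$ by $1+g_a/\sqrt T$. Then
$$\sqrt T\,\big(\psi(P_{T,g})-\psi_0\big)\to\vartheta(g):=\mathbb E[fg_0]+\sum_a\mathbb E[\varphi_ag_a].$$
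The rest of $g$ is an infinite-dimensional nuisance parameter.

**Notations:** We write $\|g\|$ for the supremum norm, $|\cdot|$ for the Euclidean or operator norm, TV for the total variation distance, and $\preceq$ for the semidefinite order. Sums over $a$ run over $[K]=\{1,\dots,K\}$.

### 2.3 Decision Problems

A *decision problem* consists of a bounded set $\Theta\subset\mathbb R^q$ and a loss $\ell(\vartheta,D,C)\in[0,1]$ that is measurable and 1-Lipschitz in $C$. After rescaling, this includes estimation under a bounded loss, testing, treatment selection, and their sequential versions with sampling costs. The worst-case risk of an experiment $\mathcal E$ is
$$R_T(\mathcal E,r)=\sup\big\{\mathbb E_{P_{T,g}}[\ell(\vartheta(g),D,C)]:\ \|g\|\le r,\ \vartheta(g)\in\Theta\big\}.$$

To treat all losses at once, we compare two laws of $(D,C)$ by the distance $\rho$. It is the largest difference of expectations over measurable functions with values in $[0,1]$ that are 1-Lipschitz in $C$. We write $\mathcal L_{T,g}(\mathcal E)$ for the law of $(D,C)$ under $P_{T,g}$.

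### 2.4 Semiparametric Information

An *allocation* $N=(N_a(x))_a$ consists of functions bounded away from zero whose sum is a constant, denoted by $|N|$. It describes $T|N|$ subjects who receive treatment $a$ with average probability $N_a(x)/|N|$. Define
$$V(N)=\frac{v_0}{|N|}+\sum_a\mathbb E\Big[\frac{v_a(X)}{N_a(X)}\Big],\qquad J(N)=V(N)^{-1},\qquad C(N)=\sum_a\mathbb E[c_a(X)N_a(X)].\tag{1}$$
For a fixed design, $V(N)$ is the usual efficiency bound (Hahn, 1998). We record its standard variational form.

**Proposition 1 (Information of an Allocation).** *For every $\vartheta\in\mathbb R^q$,*
$$\vartheta^\top J(N)\vartheta=\min_{g:\,\vartheta(g)=\vartheta}\Big\{|N|\,\mathbb E[g_0^2]+\sum_a\mathbb E[N_ag_a^2]\Big\}.$$
*Hence $J(N+N')\succeq J(N)+J(N')$. Moreover, $J(sN)=sJ(N)$ for $s>0$, and $J(N)\preceq V_{\min}^{-1}$ if $|N|\le1$.*

The inequality is often strict. Suppose that the target is $\mathbb E[Y(1)]$ and $v_0=v_1=1$. Give treatment 1 with probability $0.1$ to the first half of the subjects and with probability $0.9$ to the second half. The variance of the whole allocation is $3$, while adding the information of the two halves gives a variance of about $3.54$. In contrast, the Fisher information of a $q$-dimensional submodel is linear in $N$. Thus no such submodel is least favorable for all allocations in this example.

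### 2.5 Related Work

**Adaptive Experimental Design:** Hahn et al. (2011), Kato et al. (2020), and Cook et al. (2024) attain the efficiency bound for the ATE at the Neyman allocation. Armstrong (2022) shows that no design improves on this bound. Li & Simchi-Levi (2026) characterize the attainable precision of estimators through an average propensity, and Shen et al. (2026) develop an efficiency theory under a stability condition on the design. We treat general decisions, optional stopping, and allocations that remain random.

**Limits of Adaptive Experiments:** Hirano & Porter (2023) give asymptotic representations for batched parametric experiments. Kuang & Wager (2024) and Che & Namkoong (2023) use Gaussian limits to analyze and design bandit algorithms. Adusumilli (2022, 2025) derives optimal policies, including for nonparametric arms without covariates. Higbee (2026) uses a Gaussian limit to design an experiment for policy choice. Our contribution is to eliminate, under fully sequential assignment, the infinite-dimensional nuisance that covariates create.

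**Pooled and Weighted Estimators:** Li & Owen (2024) show that pooling batches with their average propensity improves on combining batch estimators when the propensities have nonrandom limits. See also Zhang & van der Laan (2025). We use the same form of estimator. Scharfstein et al. (1997) and Jennison & Turnbull (1997) show that efficient estimators have independent increments under a fixed design. Theorem 2 carries this property over to designs controlled by the estimator itself. The usual approach for such designs instead keeps the martingale structure and weights the scores (Hadad et al., 2021; Cho & Kallus, 2026).

**Proof Techniques:** We use Le Cam's coupling argument and the diffuse priors of Hunt–Stein and Hájek (see Le Cam & Yang, 2000). We also use the representation of a bandit by streams of rewards (Lattimore & Szepesvári, 2020). The proof of Theorem 5 combines parity-based secret sharing with the type of argument used in parallel query lower bounds (Nemirovski, 1994).

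## 3 The Limit Experiment

**Definition 1 (Gaussian Experiment).** A *policy* $\mathcal S$ has a number of stages $m$, a random seed, and a finite menu of assignment probabilities $\pi(a\mid x)$. It uses $\pi_1\equiv1/K$ in the first stage. After stage $k$, its cumulative allocation is $N_k=(\pi_1+\dots+\pi_k)/m$, and it observes
$$G_k\sim\mathcal N\big(\Delta_k^{1/2}\vartheta,\ I_q\big),\qquad \Delta_k=J(N_k)-J(N_{k-1}),\tag{2}$$
with fresh noise and $J(N_0)=0$. Using the seed and $G_1,\dots,G_k$, it either chooses $\pi_{k+1}$ from the menu or stops with a decision $D$ and cost $C(N_k)$. It must stop by stage $m$.

Assignment probabilities after the first stage may be zero or one. We write $\mathcal L_\vartheta(\mathcal S)$ for the law of the decision and the cost.

This experiment has no nuisance parameter. With $Z_k=\sum_{i\le k}\Delta_i^{1/2}G_i$, its likelihood ratio against $\vartheta=0$ is
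$$\exp\big(\vartheta^\top Z_k-\vartheta^\top J(N_k)\vartheta/2\big).$$
Bayes problems are therefore dynamic programs with state $(Z_k,N_k)$.

Our first theorem shows that no real experiment can do more than a policy can.

**Theorem 1 (Representation of Adaptive Experiments).** *Suppose that Assumption 1 holds. Fix a bounded set $\Theta$ and $\varepsilon>0$. There exist $m$, $r$, $T_0$, and probability distributions $\Lambda_\vartheta$, $\vartheta\in\Theta$, with the following properties.*

*(a) Each $\Lambda_\vartheta$ is supported on a finite-dimensional set of directions with $\|g\|\le r$ and $\vartheta(g)=\vartheta$.*

*(b) For every $T\ge T_0$ and every experiment $\mathcal E$ with horizon $T$, there is an $m$-stage policy $\mathcal S$ such that*
$$\sup_{\vartheta\in\Theta}\ \rho\Big(\int\mathcal L_{T,g}(\mathcal E)\,d\Lambda_\vartheta(g),\ \mathcal L_\vartheta(\mathcal S)\Big)\le\varepsilon.$$

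The proof is in Appendix C. The priors and the number of stages are the same for all experiments and all losses.

## 4 Main Algorithm: Pooled AIPW

### 4.1 Implementing a Policy

**Algorithm 1 (Pooled AIPW).** The inputs are a policy $\mathcal S$, a constant $\gamma>0$, and the reference value $\psi_0$.

1. Assign $\lceil\sqrt T\rceil$ pilot subjects uniformly. Construct estimates $\hat f_a$, and put $\hat f=\sum_a\hat f_a$. Construct $\hat V$ by inserting into (1) an estimate of $P_X$ and positive semidefinite estimates of $v_0$ and $v_a$. Put $\hat J=\hat V^{-1}$, and stop arbitrarily if $\hat V$ is singular.
2. In stage $k$, assign $b=\lfloor(T-\lceil\sqrt T\rceil)/m\rfloor$ new subjects independently with the probability $\pi_k$ chosen by $\mathcal S$.
3. With $\bar\pi_k=(\pi_1+\dots+\pi_k)/k$, compute from all subjects after the pilot
$$\hat\psi_k=\frac1{kb}\sum_{t=1}^{kb}\Big\{\hat f(X_t)+\frac{\varphi_{A_t}(X_t,Y_t)-\hat f_{A_t}(X_t)}{\bar\pi_k(A_t\mid X_t)}\Big\}.\tag{3}$$
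4. Put $\hat Z_k=\sqrt{mb}\,\hat J(N_k)(\hat\psi_k-\psi_0)$, $\hat Z_0=0$, and $\hat\Delta_k=\hat J(N_k)-\hat J(N_{k-1})$. Draw $\xi_k\sim\mathcal N(0,I_q)$, and give $\mathcal S$ the observation
$$G_k=(\hat\Delta_k+\gamma I)^{-1/2}\big(\hat Z_k-\hat Z_{k-1}+\sqrt\gamma\,\xi_k\big).$$
Stop or continue as $\mathcal S$ directs.

A2IPW divides each residual by the probability in force when that subject arrived. The estimator (3) instead reweights all past subjects after each stage.

**Theorem 2 (Attainability).** *Suppose that Assumption 1 holds and that the $\hat f_a$ are uniformly bounded. Suppose that, in probability under $P$, $\|\hat f_a-f_a\|_{L^2(P_X)}\to0$ and $\hat V(N)\to V(N)$ for each allocation that $\mathcal S$ can reach. Let $\mathcal E_T$ be Algorithm 1. Then, for every $r$, uniformly over $\|g\|\le r$,*
$$\rho\big(\mathcal L_{T,g}(\mathcal E_T),\ \mathcal L_{\vartheta(g)}(\mathcal S)\big)\le\tfrac12\sqrt{m\gamma}\,|\vartheta(g)|+o(1).$$

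The proof is in Appendix D. The constant $\gamma$ is arbitrary, and no convergence rate is required. The proof relies on the fact that, after the pilot, the design sees the data only through $G_1,G_2,\dots$.

**Remark 1 (Sequential Testing).** In the Gaussian experiment, $\exp\{\lambda^\top(Z_k-J_k\vartheta)-\lambda^\top J_k\lambda/2\}$ is a martingale for each $\lambda$, where $J_k=J(N_k)$. The method of mixtures (Robbins, 1970) therefore gives, with probability at least $1-\alpha$ and for all $k$,
$$(Z_k-J_k\vartheta)^\top(I+J_k)^{-1}(Z_k-J_k\vartheta)\le2\log(1/\alpha)+\log\det(I+J_k).$$
Taking $D$ to be the whole record of the policy, Theorem 2 transfers this confidence sequence to Algorithm 1.

### 4.2 Minimax Risk

The value of a decision problem in the Gaussian experiment is
$$R^*(P)=\inf_{\mathcal S}\ \sup_{\vartheta\in\Theta}\ \mathbb E_\vartheta[\ell(\vartheta,D,C)].$$

**Theorem 3 (Efficiency Bound for Every Decision Problem).** *Fix a decision problem.*

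*(i) Under Assumption 1,*
$$\lim_{r\to\infty}\liminf_{T\to\infty}\ \inf_{\mathcal E}R_T(\mathcal E,r)\ge R^*(P).$$

*(ii) There is one sequence of experiments $\mathcal E_T$, constructed from $\varphi$, $c$, $\ell$, $\Theta$, and $\psi_0$ alone, such that*
$$\limsup_{T\to\infty}R_T(\mathcal E_T,r)\le R^*(P)$$
*for every $r$ and every $P$ that satisfies Assumption 1 and $\psi(P)=\psi_0$.*

The proof is in Appendix E. In testing and treatment selection, $\psi$ is typically a vector of contrasts and $\psi_0=0$.

## 5 Efficiency of the A2IPW Estimator

Consider a stage with $T/m$ subjects and assignment probability $\pi$. If $\hat f$ is consistent, the average of the A2IPW scores over this stage is asymptotically normal given the past, with covariance $V(\pi/m)/T$. This leads to the following counterpart of Definition 1.

**Definition 2 (Stagewise Experiment).** The *stagewise experiment* with horizon $H$ replaces $\Delta_k$ in (2) by $J(H\pi_k/m)$. Its assignment probabilities are bounded away from zero. We write $R^+(H)$ for its minimax value.

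The horizon $H$ corresponds to $HT$ subjects, and the number of stages is unrestricted. This experiment describes methods that act on the stage averages of A2IPW scores, including adaptively weighted sums of these averages. It does not cover weights that depend on the current covariate, such as those of Zhan et al. (2021).

**Theorem 4 (When Simple Designs Suffice).** *Under Assumption 1, $R^*\le R^+(1)$. In addition:*

*(i) Suppose that $q=1$, $c_a\equiv1$, and the $v_a$ are bounded away from zero. Then $R^+(1)=R^*$. This value is approached by stagewise policies that use the Neyman allocation $\pi^*(a\mid x)\propto\sqrt{v_a(x)}$ after the first stage.*

*(ii) If $v_a$ and $c_a$ do not depend on $x$, then $R^*$ is unchanged when assignment probabilities are required not to depend on $x$.*

Part (i) supports the use of one design for both estimation and sequential testing by Kato et al. (2020). Its estimation case is due to Armstrong (2022), and Adusumilli (2022) obtains Neyman optimality for treatment choice without covariates. For several effects, the conclusion is very different.

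**Theorem 5 (Price of the Martingale Construction).** *Consider losses that do not depend on $C$.*

*(i) Under Assumption 1, $R^+(K)\le R^*$. A single stage with uniform assignment suffices.*

*(ii) There is a constant $c_0>0$ such that, for infinitely many $K$, some target, population, and decision problem satisfy*
$$R^*\le\tfrac14\qquad\text{and}\qquad R^+\big(c_0K/\log^3K\big)\ge\tfrac12.$$

*(iii) Statement (ii) holds with horizon $c_0K^{1/3}/\log^3K$ even when the target is the vector of $K$ mean outcomes and all conditional variances equal one constant.*

The proofs of Theorems 4 and 5 are in Appendices F and G. By (i), adaptivity can save at most a factor of $K$ over a uniformly randomized trial. By (ii), the stagewise restriction can forfeit all of this saving except a polylogarithmic factor. The examples are constructed to exhibit the worst case and are not meant to be typical.

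## 6 Conclusion

We identified the limit of adaptive experiments with covariates and showed that a pooled estimator attains it. The result reduces the design of an efficient experiment, for any bounded decision problem, to a Gaussian control problem without nuisance parameters. It also separates the case of one effect, where A2IPW is fully efficient, from the case of several effects, where it need not be. The analysis is local and asymptotic, with $K$ and $q$ fixed. We have not solved the control problem in closed form for $q\ge2$, and the correct exponent in Theorem 5(iii) remains open.

## References

Adusumilli, K. How to sample and when to stop sampling: The generalized Wald problem and minimax policies. Preprint, 2022.

Adusumilli, K. Risk and optimal policies in bandit experiments. *Econometrica*, 2025.

Armstrong, T. B. Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726, 2022.

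Che, E. and Namkoong, H. Adaptive experimentation at scale: A computational framework for flexible batches. Preprint, 2023.

Cho, B. M. and Kallus, N. Exploration in the limit. arXiv:2601.00084, 2026.

Cook, T., Mishler, A., and Ramdas, A. Semiparametric efficient inference in adaptive experiments. In *CLeaR*, 2024.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S., and Athey, S. Confidence intervals for policy evaluation in adaptive experiments. *PNAS*, 2021.

Hahn, J. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 1998.

Hahn, J., Hirano, K., and Karlan, D. Adaptive experimental design using the propensity score. *Journal of Business and Economic Statistics*, 2011.

Higbee, S. D. Experimental design for policy choice. arXiv:2609.10971, 2026.

Hirano, K. and Porter, J. R. Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. Preprint, 2023.

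Jennison, C. and Turnbull, B. W. Group-sequential analysis incorporating covariate information. *Journal of the American Statistical Association*, 1997.

Kato, M., Ishihara, T., Honda, J., and Narita, Y. Efficient adaptive experimental design for average treatment effect estimation. Preprint, 2020.

Kuang, X. and Wager, S. Weak signal asymptotics for sequentially randomized experiments. *Management Science*, 2024.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Le Cam, L. and Yang, G. L. *Asymptotics in Statistics*. Springer, 2nd edition, 2000.

Li, H. H. and Owen, A. B. Double machine learning and design in batch adaptive experiments. *Journal of Causal Inference*, 2024.

Li, J. and Simchi-Levi, D. Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190, 2026.

Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

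Robbins, H. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 1970.

Scharfstein, D. O., Tsiatis, A. A., and Robins, J. M. Semiparametric efficiency and its implication on the design and analysis of group-sequential studies. *Journal of the American Statistical Association*, 1997.

Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K., and Bibaut, A. Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478, 2026.

Stein, C. Efficient nonparametric testing and estimation. In *Third Berkeley Symposium*, 1956.

Zhan, R., Hadad, V., Hirshberg, D. A., and Athey, S. Off-policy evaluation via adaptive weighting with data from contextual bandits. In *KDD*, 2021.

Zhang, W. and van der Laan, M. Efficient statistical estimation for sequential adaptive experiments with implications for adaptive designs. Preprint, 2025.

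## A Preliminaries

Fix nested finite partitions $\Pi_1,\Pi_2,\dots$ that generate the Borel sets of the covariate space. By martingale convergence, conditional expectations given $\Pi_i$ converge in $L^2$. We use three elementary lemmas.

**Lemma 1 (Perturbation).** *Run the same policy in two experiments whose stage-$k$ observations are $\mathcal N(\mu_k,I)$ and $\mathcal N(\mu_k',I)$, where the means depend on the designs chosen so far. If $\sum_k|\mu_k-\mu'_k|^2\le\delta^2$ along every design path, then the laws of the two complete records are within $\delta/2$ in total variation.*

*Proof.* The chain rule bounds the Kullback–Leibler divergence by $\delta^2/2$. Apply Pinsker's inequality. □

In particular, replacing $J$ by $\kappa J$ changes the law by at most
$$\tfrac12\,|\sqrt\kappa-1|\,(\vartheta^\top V_{\min}^{-1}\vartheta)^{1/2},\tag{4}$$
whatever the number of stages.

**Lemma 2 (Simulating a Block).** *Let $e$ be a bounded vector-valued function with mean zero and covariance $\Sigma$ under a base law. Let $Q_{T,h}$ be the law of $n_T$ independent draws with relative density $1+h^\top e/\sqrt T$, where $n_T/T\to s>0$. There are Markov kernels, not depending on $h$, that transform $\mathcal N((s\Sigma)^{1/2}h,I)$ into laws within $o(1)$ of $Q_{T,h}$ in total variation, uniformly over bounded $h$.*

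*Proof.* Under $h=0$, the central limit theorem lets us couple the sample with $Z\sim\mathcal N(0,I)$ so that $T^{-1/2}\sum_ie_i-(s\Sigma)^{1/2}Z\to0$ in probability. Take as the kernel the conditional law of the sample given $Z$.

Let $L_{T,h}$ be the likelihood ratio of $Q_{T,h}$, and let $L_h=\exp(h^\top(s\Sigma)^{1/2}Z-sh^\top\Sigma h/2)$. A Taylor expansion gives $L_{T,h}-L_h\to0$ in probability, uniformly over bounded $h$. Both have bounded second moments, so the convergence also holds in $L^1$. Weighting the coupling by $L_{T,h}$ gives the sample the law $Q_{T,h}$. Weighting it by $L_h$ gives the output law of the kernel. □

**Lemma 3 (Comparison).** *Consider two experiments of the form (2), with cumulative information matrices $I_k$ and $I_k'$. Suppose that each design choice in the first can be answered, without looking ahead, by zero or more stages of the second so that $I_k'\succeq I_k$. Then the second can reproduce the law of the record of any policy for the first, for all $\vartheta$.*

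*Proof.* An observation with information $\Delta$ is equivalent to its sufficient statistic, which has law $\mathcal N(\Delta\vartheta,\Delta)$. Information adds when independent statistics of this form are added. The sum is sufficient for the summands. Hence such a statistic can also be split into two independent ones, for any decomposition of its information into positive semidefinite parts, without knowing $\vartheta$.

Keep a reserve statistic. At step $k$, add the new observations to it, split off a part with information $I_k-I_{k-1}$, and give this part to the policy. By induction, conditionally on everything the policy has received, the reserve has the same Gaussian form with information $I_k'-I_k$. □

## B Proof of Proposition 1

Write $F(g)$ for the expression in braces. The Cauchy–Schwarz inequality gives
$$(\lambda^\top\vartheta(g))^2\le\lambda^\top V(N)\lambda\cdot F(g).$$
Taking $\lambda=J(N)\vartheta$ yields $F(g)\ge\vartheta^\top J(N)\vartheta$. Equality holds for $g_0=\lambda^\top(f-\psi_0)/|N|$ and $g_a=\lambda^\top(\varphi_a-f_a)/N_a$. A minimum of linear functions of $N$ is superadditive. The remaining statements follow from (1). □

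## C Proof of Theorem 1

For an integer $n\ge K$, let $m=n+K$, and let $n'$ be the least multiple of $K$ with $n'\ge n+K+1$. Put
$$\kappa=mn'/n^2=1+O(K/n).$$
We choose, in this order, $n$, a partition, a prior scale $R$, a truncation radius, and $T_0$. None of them depends on the experiment $\mathcal E$.

### Step 1: A Submodel with Finitely Many Streams

Under $P$, write $Y(a)=y_a(X,U)$, where $U$ is uniform on $[0,1]$ and independent of $X$. Define the residual
$$e_a(x,u)=\varphi_a(x,y_a(x,u))-f_a(x).$$
Take a partition from Appendix A and discard its null cells. Denote the remaining cells by $\mathcal X_j$ and their probabilities by $p_j$. Define
$$\bar e_{aj}(u)=\mathbb E[e_a(X,u)\mid\mathcal X_j],\qquad \bar e_0(j)=\mathbb E[f(X)\mid\mathcal X_j]-\psi_0,\qquad \bar c_{aj}=\mathbb E[c_a(X)\mid\mathcal X_j].$$
The functions $\bar e_{aj}$ and $\bar e_0$ are bounded and centered. Let $\bar v_{aj}$ and $\bar v_0$ be their covariances. For an allocation that is constant on cells, put
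$$\bar V(N)=\frac{\bar v_0}{|N|}+\sum_{a,j}\frac{p_j\bar v_{aj}}{N_{aj}}.$$
As the partition is refined, the three averages converge in $L^2$ to $e_a$, $f-\psi_0$, and $c_a$. Thus, for fixed $m$,
$$\sup\big\{|\bar V(N)-V(N)|:\ N\text{ is constant on cells},\ N_a\ge1/(mK)\big\}\to0.\tag{5}$$

Consider the following submodel, with parameters $h_0,h_{aj}\in\mathbb R^q$.

- Cell $j$ has probability $p_j(1+h_0^\top\bar e_0(j)/\sqrt T)$.
- The law of $X$ within its cell is unchanged.
- Given $X\in\mathcal X_j$ and treatment $a$, the variable $U$ has density $1+h_{aj}^\top\bar e_{aj}/\sqrt T$.

This is $P_{T,g}$, where on $\mathcal X_j$ we have $g_0=h_0^\top\bar e_0(j)$ and $g_a=\mathbb E[h_{aj}^\top\bar e_{aj}(U)\mid X,Y(a)]$. A direct calculation gives
$$\vartheta(g)=\bar v_0h_0+\sum_{a,j}p_j\bar v_{aj}h_{aj}.$$

Let the index $i$ run over $0$ and the pairs $(a,j)$, with $p_0=1$ and $p_{(a,j)}=p_j$. Put $B_i=(p_i\bar v_i)^{1/2}$, restrict $h_i$ to the range of $B_i$, and use the parameter $\eta_i=B_ih_i$. Then
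$$\vartheta(g)=B\eta:=\sum_iB_i\eta_i.$$
By (5) and Assumption 1, the map $B$ is onto $\mathbb R^q$ once the partition is fine enough.

In this submodel, $\mathcal E$ can be generated from independent i.i.d. *streams*. Stream $0$ contains the cell labels, and stream $(a,j)$ contains values of $U$. For each subject, read the next label $j$ and draw $X$ from $P_X(\cdot\mid\mathcal X_j)$. Let $\mathcal E$ choose $a$, and then read the next entry of stream $(a,j)$. This has the correct law because the law of $U$ depends on $X$ only through its cell. Only the streams depend on $\eta$.

### Step 2: Reduction to $m$ Stages

Cut stream $i$ into *blocks* of $\lceil p_iT/n^2\rceil$ entries. Cut the experiment into at most $n$ *rounds* of $n\lceil T/n^2\rceil$ subjects. With probability tending to one, uniformly over bounded $\eta$, every round contains at most $n+1$ blocks' worth of subjects from each cell. If this fails, the simulator below stops arbitrarily.

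In each stage, the simulator acquires $n'$ blocks of labels. For each cell $j$, it also acquires a total of $n'$ blocks from the streams $(a,j)$, $a\in[K]$. In the first $K$ stages, it divides these equally among the treatments. It then holds $n'$ blocks of every stream $(a,j)$, which is enough to run one round of $\mathcal E$.

After each round in which $\mathcal E$ has not stopped, the simulator uses one stage to replace the entries consumed, rounding up to whole blocks. This needs at most $n+1+K\le n'$ blocks per cell. Any remaining blocks go to treatment 1. Thus the stock is sufficient at the start of every round, and at most $m$ stages are used.

Define the assignment probability of a stage, in cell $j$, as the fraction of the $n'$ blocks given to each treatment. These probabilities form a finite menu, and the first is uniform. If $z_{aj}$ blocks have been acquired in total, the cumulative allocation is $N_{aj}=z_{aj}/(mn')$.

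The simulator reports the decision of $\mathcal E$. We now compare the costs. Suppose that $\mathcal E$ stops in round $k$, having used $Tu_{aj}$ entries of stream $(a,j)$. Then
$$u_{aj}\le\kappa p_jN_{aj}+o(1),\qquad\sum_{a,j}u_{aj}\ge\frac{k-1}n,\qquad\kappa|N|=\frac{(K+k-1)n'}{n^2}=\frac{k-1}n+O(K/n).$$
It follows that $\sum_{a,j}|u_{aj}-p_jN_{aj}|=O(K/n)+o(1)$. Also, $C(N)=\sum_{a,j}p_jN_{aj}\bar c_{aj}$, and
$$\mathbb E\Big|C-\sum_{a,j}u_{aj}\bar c_{aj}\Big|\le\sum_{a,j}\mathbb E\big[|c_a(X)-\bar c_{aj}|;\ X\in\mathcal X_j\big]+o(1).$$
Hence the cost discrepancy is small when $n$ is large, the partition is fine, and $T$ is large.

### Step 3: Gaussian Blocks

By Lemma 2, a block of stream $i$ can be generated from an observation $\mathcal N(\eta_i/n,I)$ on the range of $B_i$. The error is $o(1)$, uniformly over bounded $\eta$. At most $mn'$ blocks are needed from each of finitely many streams. We may therefore replace all blocks by these Gaussian observations, at a total error of $o(1)$.

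At allocation $N$, the Fisher information for $\eta$ is a block diagonal matrix $\mathcal I(N)$. Its blocks are $\kappa|N|I$ for stream $0$ and $\kappa N_{aj}I$ for stream $(a,j)$. Consequently,
$$B\,\mathcal I(N)^{-1}B^\top=\bar V(N)/\kappa.\tag{6}$$

### Step 4: Elimination of the Nuisance

Let $B^+$ be a right inverse of $B$. Put $\eta=B^+\vartheta+\zeta$, where $\zeta\sim\mathcal N(0,R^2I)$ on the kernel of $B$.

First fix a design path $N_1,N_2,\dots$. After integrating out $\zeta$, the data are Gaussian. Their mean is linear in $\vartheta$, and their covariance is nonsingular and free of $\vartheta$. Completing the square shows that the Fisher information $J_R(N_k)$ of the first $k$ stages satisfies
$$\vartheta^\top J_R(N_k)\vartheta=\min_{\zeta\in\ker B}\big\{(B^+\vartheta+\zeta)^\top\mathcal I(N_k)(B^+\vartheta+\zeta)+|\zeta|^2/R^2\big\}.$$
As $R\to\infty$, the right side decreases to $\min_{B\eta=\vartheta}\eta^\top\mathcal I(N_k)\eta$. By (6),
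$$J_R(N_k)\to\kappa\bar V(N_k)^{-1}.\tag{7}$$

Given the past, the data of stage $k$ have law $\mathcal N(\nu_k+H_k\vartheta,\Gamma_k)$. Here $\nu_k$ is a known function of the past data, and $H_k$ and $\Gamma_k$ depend only on the path so far. The chain rule for Fisher information gives
$$H_k^\top\Gamma_k^{-1}H_k=J_R(N_k)-J_R(N_{k-1})=:\Delta_k^R.$$

The same conditional law holds when the simulator chooses the path adaptively. Indeed, its choices contribute factors to the likelihood that do not involve $\eta$. The posterior of $\zeta$ given $\vartheta$ and the history is therefore the same as for the fixed path.

Use the polar decomposition $\Gamma_k^{-1/2}H_k=O_k(\Delta_k^R)^{1/2}$, where $O_k$ is a partial isometry. Suppose that $G_k\sim\mathcal N((\Delta_k^R)^{1/2}\vartheta,I_q)$ and that $W_k$ is an independent standard Gaussian vector. Then
$$\nu_k+\Gamma_k^{1/2}\big\{O_kG_k+(I-O_kO_k^\top)W_k\big\}$$
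has exactly the required conditional law. Thus the simulator, with $\zeta$ integrated out, can be run from the $q$-dimensional observations $G_k$. This defines the policy $\mathcal S$.

### Step 5: Conclusion

It remains to run $\mathcal S$ with information $J$ in place of $J_R$, and to fix the parameters.

1. Choose $n$ so that (4) and the $O(K/n)$ cost error are small, uniformly on $\Theta$.
2. Choose the partition so that the remaining cost error is small and replacing $\kappa\bar V^{-1}$ by $\kappa J$ has a small effect. The latter is possible by (5) and Lemma 1. Here $m$ is fixed, and the matrix inverse and square root are uniformly continuous on the relevant compact sets.
3. Choose $R$ so that replacing $J_R$ by $\kappa\bar V^{-1}$ has a small effect. This is possible by (7) and Lemma 1, since there are finitely many design paths.
4. Condition $\zeta$ on a ball of probability close to one. Let $\Lambda_\vartheta$ be the resulting law of $g$. Then $\eta$ and $\|g\|$ are bounded uniformly over $\Theta$, and $\vartheta(g)=\vartheta$.
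5. Choose $T_0$ so that the $o(1)$ errors in Steps 2 and 3 are small.

Each error is uniform over $\mathcal E$ and $\vartheta\in\Theta$, so their sum can be made at most $\varepsilon$. □

## D Proof of Theorem 2

We first prove a uniform statement that is also used in Appendix E. A superscript $Q$ indicates a quantity computed under the population $Q$.

**Lemma 4.** *Fix $m$, $\gamma$, a bound $M$, and $\varepsilon>0$. There is $\delta>0$ with the following property. Let $b\ge1/\delta$, and let $Q$, $\hat f$, $\hat V$, and the $m$-stage policy be nonrandom. Suppose that, for all $a$ and all reachable $N$,*
$$|\varphi_a|,|\hat f_a|\le M,\qquad\|\hat f_a-f_a^Q\|_{L^2(Q_X)}\le\delta,\qquad\hat V(N)\succeq I/M,\qquad|\hat V(N)-V^Q(N)|\le\delta.$$
*Suppose also that $\vartheta=\sqrt{mb}\,(\psi(Q)-\psi_0)$ satisfies $|\vartheta|\le M$. Then the record of the policy in Algorithm 1 is within $\varepsilon+\frac12\sqrt{m\gamma}\,|\vartheta|$, in total variation, of its record in the Gaussian experiment with information $\hat J$.*

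*Proof.* Extend the policy after stopping by uniform stages, so that it always has $m$ stages. Implicit constants below depend only on $m,\gamma,M,K,q$.

**Step 1: Fixed designs.** Fix $\pi_1,\dots,\pi_m$, and put $W_k=\sqrt{mb}\,(\hat\psi_k-\psi_0)$. Since $\bar\pi_k$ is the average assignment probability, $\mathbb E[W_k]=\vartheta$ for every $\hat f$. Since $\bar\pi_k\ge1/(mK)$, the centered vector $(W_k-\vartheta)_k$ is a sum of $mb$ independent terms of size $O(b^{-1/2})$.

When $\hat f_a=f_a^Q$ and $k\le l$,
$$\mathrm{Cov}(W_k,W_l)=\frac{|N_k|\,v_0^Q}{|N_k||N_l|}+\sum_a\mathbb E_Q\Big[\frac{N_{k,a}\,v_a^Q}{N_{k,a}N_{l,a}}\Big]=V^Q(N_l).$$
Under the hypotheses, this covariance is therefore $\hat V(N_l)+O(\delta)$. Hence the increments $S_k=\hat Z_k-\hat Z_{k-1}$ have means $\hat\Delta_k\vartheta$. Their joint covariance is block diagonal with blocks $\hat\Delta_k$, up to $O(\delta)$.

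Let $\phi_\gamma$ be the density of $\mathcal N(0,\gamma I)$. The density of $(G_1,\dots,G_m)$ at $z$ is
$$\mathbb E\prod_{k=1}^m\det(\hat\Delta_k+\gamma I)^{1/2}\,\phi_\gamma\big((\hat\Delta_k+\gamma I)^{1/2}z_k-S_k\big).$$
The integrand has bounded derivatives in $(S_k)_k$ up to order three, uniformly in $z$ and the design. Lindeberg's replacement argument shows that this density is within $O(\delta+b^{-1/2})$ of the density of independent vectors
$$\mathcal N\big((\hat\Delta_k+\gamma I)^{-1/2}\hat\Delta_k\vartheta,\ I\big).\tag{8}$$
The bound is uniform in $z$ and in the design.

**Step 2: Adaptive designs.** Condition on the seed of the policy. A value $z$ of the observations then determines a design path. Factor the joint law of the subjects' data and the observations stage by stage. At a fixed $z$, these factors are those of the fixed design determined by $z$. Integrating out the subjects' data shows that the adaptive density at $z$ equals the density at $z$ under that fixed design.

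The same identity holds for the adaptive experiment with observations (8). By Step 1, the two adaptive densities differ uniformly by $O(\delta+b^{-1/2})$. The observations in (8) have bounded conditional means, so they are tight uniformly over policies. Integrating over a large ball shows that the total variation distance is at most $\varepsilon$ when $\delta$ is small.

Finally, $|x/\sqrt{x+\gamma}-\sqrt x|\le\sqrt\gamma$ for $x\ge0$. Lemma 1 bounds the effect of replacing the means in (8) by $\hat\Delta_k^{1/2}\vartheta$ by $\frac12\sqrt{m\gamma}\,|\vartheta|$. □

We now prove Theorem 2. All statements are uniform over $\|g\|\le r$.

The pilot has $o(T)$ subjects, so its laws under $P$ and $P_{T,g}$ are within $o(1)$ in total variation. The functions $f_a$ and the matrices $V(N)$ under these two populations differ by $O(T^{-1/2})$. Lemma 4 therefore applies conditionally on the pilot, with probability tending to one. Lemma 1 then replaces $\hat J$ by $J$ and the parameter by $\vartheta(g)$, at an error of $o(1)$.

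Within each stage, the subjects are i.i.d. given the past. Hence the realized cost at the stopping stage $k$ differs from $C(N_k)$ by $o(1)$ in expectation. □

## E Proof of Theorem 3

**Part (i).** Take $r$ and $T_0$ from Theorem 1. For $T\ge T_0$, every experiment has a policy whose risk at each $\vartheta\in\Theta$ is at most $R_T(\mathcal E,r)+\varepsilon$. Thus $R^*\le R_T(\mathcal E,r)+\varepsilon$. The risk is nondecreasing in $r$, and $\varepsilon$ is arbitrary.

**Part (ii).** Let $P^i$ be the population in which the covariate is the cell of $\Pi_i$ and the outcome is $(X,Y(a))$. The target is unchanged, and its cost functions are the cell averages of the $c_a$. Let $R_i(P)$ be its Gaussian minimax value over policies with $i!$ stages.

We first show that
$$\limsup_{i\to\infty}R_i(P)\le R^*(P).\tag{9}$$
Take any $m$-stage policy for $P$. Replace each probability in its finite menu by its conditional expectation given $\Pi_i$. By martingale convergence, the resulting matrices and costs for $P^i$ converge to the original ones along every design path. Lemma 1 gives convergence of the risks, uniformly on $\Theta$. For $i\ge m$, split each stage into $i!/m$ stages and apply Lemma 3. This proves (9).

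For fixed $i$, define an experiment $\mathcal E_{T,i}$ as follows.

1. From the pilot, estimate the probabilities, means, covariances, and costs of the cells by their sample analogues. Use zero when no observation is available.
2. Round these estimates to a finite $1/T$-net of their possible values. This makes the next choice measurable.
3. Choose an $i!$-stage policy that is within $1/i$ of minimax for the estimated Gaussian experiment.
4. Run it by Algorithm 1 with $\gamma=1/(i^2\,i!)$.

There are finitely many cells and all variables are bounded. The estimation errors, weighted by the cell probabilities, therefore vanish in probability uniformly over all populations. The same is true of the errors in $V(N)$ and $C(N)$, uniformly over the allocations that these policies can reach.

Lemma 4 compares the real experiment with the estimated Gaussian experiment. Lemma 1 compares the minimax value of the latter with $R_i(P)$. Hence there is $T_i$ such that, for all $T\ge T_i$,
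$$R_T(\mathcal E_{T,i},i)\le R_i(P)+\frac{2+\sup_{\vartheta\in\Theta}|\vartheta|}{i}.\tag{10}$$
The same $T_i$ works for every $P$ with $\psi(P)=\psi_0$ and $V_{\min}(P^i)\succeq I/i$.

Take the $T_i$ strictly increasing, and use $\mathcal E_{T,i}$ when $T_i\le T<T_{i+1}$. For each fixed $P$ satisfying Assumption 1, we have $V_{\min}(P^i)\to V_{\min}(P)$, so (10) eventually applies. Together with (9), this proves the claim. □

## F Proof of Theorem 4

Proposition 1 gives $J(N_k)\succeq\sum_{i\le k}J(\pi_i/m)$. By Lemma 3, the Gaussian experiment can reproduce any stagewise policy with the same design. Thus $R^*\le R^+(1)$.

**Part (i).** Let $V^*=v_0+\mathbb E[(\sum_a\sqrt{v_a(X)})^2]$. The Cauchy–Schwarz inequality gives $J(N)\le|N|/V^*$, with equality for $N=|N|\pi^*$.

Take any $m$-stage policy. Run a stagewise policy with $jm$ stages that uses $\pi^*$ after its first stage. At time $k/m$, its information is at least
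$$\frac{k/m-1/(jm)}{V^*}\ge(1-1/j)\,J(N_k).$$
By Lemma 3, it reproduces the original policy run with information $(1-1/j)J$, at the same sample size. Let $j\to\infty$ and use (4).

**Part (ii).** Replace each $\pi_k(a\mid x)$ by $\mathbb E[\pi_k(a\mid X)]$. The cost is unchanged. Jensen's inequality gives $\mathbb E[1/N_a]\ge1/\mathbb E[N_a]$, so the cumulative information does not decrease. Apply Lemma 3. □

## G Proof of Theorem 5

For part (i), one uniform stage with horizon $K$ has $N_a\equiv1$ and $|N|=K$. Its information is at least $V_{\min}^{-1}$, which dominates the information of every policy with horizon one. Apply Lemma 3.

Parts (ii) and (iii) use a common construction. All size parameters below are taken sufficiently large.

### Step 1: The Decision Problem

In both examples, $V(N)$ is diagonal and $\Theta=\{-\beta,\beta\}^q$. The coordinates are divided into *nodes*, and each node consists of $s$ groups of $d$ coordinates. The products of the signs within the groups form an $s$-bit string, called the *pointer* of the node.

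The nodes are arranged in $L$ levels. One node of level 1 is *marked* in advance. The pointers $z_1,\dots,z_k$ of the first $k$ marked nodes determine the marked node of level $k+1$. The task is to report $z_L$, under the 0–1 loss.

Suppose that a policy in the Gaussian experiment, when it follows the correct nodes, reduces the variance of each coordinate of the current node to at most $\bar v$ before moving on. It reads the signs from $J(N_k)^{-1}Z_k$. Until its first error, it agrees with the fixed design that follows the correct nodes. Its error probability is therefore at most $Lsd\exp(-\beta^2/(2\bar v))$. We set
$$\beta^2=2\bar v\log(4Lsd),$$
so that $R^*\le1/4$.

### Step 2: A Criterion for Stagewise Failure

Put the uniform prior on $\Theta$. Represent each coordinate by a Brownian motion whose drift is the sign of that coordinate. A stagewise policy reads this path up to a *depth* equal to $\beta^2$ times its accumulated information. We let the depth grow linearly in time during each stage.

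The two possible laws of a path on $[0,1]$ have total variation distance $2\Phi(1)-1<0.7$. We can therefore declare each coordinate *erased* with probability $0.3$, independently of the other coordinates and of all signs, so that an erased path on $[0,1]$ is independent of its sign. We will choose $d$ so that, with probability at least $7/8$, every group has an erased coordinate. Condition on this event.

The paths on $[0,1]$ are now jointly independent of the pointers. Hence there is a random element $\omega$, independent of the pointers, with two properties:

- It contains the seed of the policy and all paths on $[0,1]$.
- The complete paths of each node are a function of $\omega$ and that node's pointer.

Generate the pointers as follows. Draw $z_1,\dots,z_L$ uniformly, and draw an independent uniform decoy pointer for every node. Then overwrite the decoy of the $k$th marked node by $z_k$.

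Divide the horizon into $L$ equal phases. In the *delayed run*, only the first $k-1$ marked nodes have been overwritten during phase $k$. Up to the end of phase $k$, this run is independent of $z_k,\dots,z_L$.

Let $F$ be the event that, in the delayed run and for every $k$, all coordinates of the $k$th marked node have depth at most one at the end of phase $k$. On $F$, the delayed run coincides with the true run. Its answer is independent of $z_L$. Thus, if $\mathbb P(F)\ge7/8$, the success probability of the true run is at most
$$\tfrac18+\tfrac18+2^{-s}\le\tfrac12.$$
It remains to construct examples in which $\mathbb P(F)\ge7/8$.

### Step 3: Proof of Part (ii)

Let $K$ be a power of two. Put $L=K$, $s=K\log_2K$, and $d=K^3$. Identify a pointer with an element of $[K]^K$.

A node of level $k$ is a sequence $u=(u_1,\dots,u_t)$ of $t=K+k-1$ pointers, whose first $K$ pointers all equal $(1,\dots,1)$. The marked node is the one that ends in $z_1,\dots,z_{k-1}$. There are at most $sK^{K^2}$ groups, so the erasure condition holds.

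Let $X$ be uniform on the cells $(j,i)\in[2K]\times[K]$. Let the outcome be a vector of independent fair signs, one for each coordinate of the target. For a coordinate $\iota$ of node $u$, define
$$\varphi_{a,\iota}((j,i),y)=\sqrt{2K}\;y_\iota\,\mathbb 1[j\le t,\ a=u_j(i)].$$
Then $v_0=0$, and $V(N)$ is diagonal with entries
$$V(N)_{\iota\iota}=\frac1K\sum_{j\le t}\sum_{i=1}^K\frac1{N_{u_j(i)}(j,i)}.\tag{11}$$

In the Gaussian experiment, use $m=2K$ stages. In stage $t+1$, assign treatment $u_j(i)$ in every cell $(j,i)$ with $j\le t$, following the marked sequence. The other cells are assigned arbitrarily. After this stage, $N_{u_j(i)}(j,i)\ge(t-j+1)/m$. Thus (11) is at most $\bar v=2K(1+\log2K)$, and $\beta^2$ is of order $K\log^2K$.

In the stagewise experiment, let each phase have length
$$\delta=\frac{K}{2\beta^2(9+8\log K)}.$$
The horizon $K\delta$ is of order $K/\log^3K$. Since $t\ge K$, equation (11) shows that every depth grows at rate at most $\beta^2/K$.

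Consider a time in phase $k$ of the delayed run, and the marked node of level $k+l$, where $l\ge1$. The $lK$ entries of $z_k,\dots,z_{k+l-1}$ are uniform and independent of the current assignment probability. With probability at least $1/2$, each entry names a treatment whose assignment probability in the corresponding cell is at most $2/K$. By Hoeffding's inequality, at least a quarter of the entries do so, except with probability $e^{-K/8}$. Outside this exception, (11) bounds the growth rate of the depth by $8\beta^2/(lK)$.

Excluding exceptional times, the depth of each marked node at the end of its own phase is at most
$$\frac{\beta^2\delta}K\Big(1+8\sum_{l\le K}\frac1l\Big)\le\frac12.$$
The expected contribution of exceptional times, summed over the marked nodes, is at most
$$K\cdot K\delta\cdot\frac{\beta^2}{K}\,e^{-K/8}\le K^2e^{-K/8}.$$
Markov's inequality gives $\mathbb P(F)\ge7/8$.

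### Step 4: Proof of Part (iii)

Put $M=2^s$, $d=8s$, $w=sd$, and $L=\lfloor\sqrt{M/(8w)}\rfloor$. Each level has $M$ nodes, and $z_k$ is the number of the marked node of level $k+1$. Each coordinate is the mean of one treatment, so $q=K=LMw$. There are at most $M^{3/2}$ groups, so the erasure condition holds.

Let $Y(a)=X_a+\sigma\xi_a$, where all $X_a$ and $\xi_a$ are independent fair signs, the covariate is $(X_a)_a$, and $\sigma^2=1/(Lw)$. Then $V(N)$ is diagonal, with
$$V(N)_{aa}=\frac1{|N|}+\sigma^2\,\mathbb E\Big[\frac1{N_a(X)}\Big].$$

In the Gaussian experiment, use $2L$ stages, of which the first $L$ are uniform. In stage $L+k$, assign uniformly among the $w$ treatments of the $k$th marked node. Their variances are then at most $\bar v=4$, so $\beta^2$ is of order $\log K$.

In the stagewise experiment, Jensen's inequality bounds the growth rate of the depth of treatment $a$ by
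$$\beta^2\min\{1,\ Lw\,\mathbb E[\pi(a\mid X)]\}.$$
Take the horizon $H=L/(2\beta^2)$. Each depth grows by at most $1/2$ in one phase, and the sum of all depths is at most $L^2w/2$.

For $k\ge2$, the $k$th marked node is uniform in its level and independent of the delayed run through phase $k-1$. Apply Markov's inequality and sum over the levels. The probability that some marked node has total depth above $1/2$ at the start of its own phase is at most $L^2w/M\le1/8$. Hence $\mathbb P(F)\ge7/8$.

Finally, $K$ is of order $L^3w^2$, and $w$ is of order $\log^2K$. Thus $H$ is of order $K^{1/3}/\log^{7/3}K$, which exceeds the stated horizon. □
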